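# Line Fitting in Dynamic Streams without Randomness

Claude

*Autonomous unpublished manuscript*

We determine which line-fitting costs a deterministic one-pass algorithm can approximate in low space. The input is a multiset of points in $[\Delta]^2$, given by at most $n$ insertions and deletions. Andoni and Nguyen approximated the width deterministically by storing moments of the points. We show that, for sums of losses, no low-space deterministic algorithm achieves a better constant factor than moments do.

Specifically, fix a continuous loss $g\ge0$ of polynomial growth and a constant $\alpha$. The task is to $\alpha$-approximate $\sum_b g(f(b))$ for an affine function $f$ given after the stream. If some polynomial lies between $g$ and $\alpha g$, then $O(\log n\Delta)$ bits suffice. Otherwise $n^{\Omega(1)}$ bits are necessary when $\Delta\ge n$.

For every fixed $p\ge1$ that is not an even integer, and $n\le\Delta\le n^{O(1)}$, we also show that approximating the cost of the best $\ell_p$ line takes $n^{\Theta(1/p)}$ bits deterministically. For odd $p$, randomized algorithms need only polylogarithmic space. Finally, we approximate the width with $t$ outliers deterministically, in space linear in $t$ up to polylogarithmic factors.

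Additional Key Words and Phrases: width, streaming, deterministic algorithms, moments, lower bounds

## 1. INTRODUCTION

The quality of a line as a fit to a pointset can be measured by the largest distance from a point to the line, by the sum of the squared distances, or by the sum of the distances. The first choice gives half the width. The three choices are the cases $p=\infty,2,1$ of the *$\ell_p$-width*: the least $\ell_p$ norm, over all lines, of the vector of distances.

[Andoni and Nguyen 2012] approximated the width in polylogarithmic space under insertions and deletions. They replace $p=\infty$ by a large *even* $p$, so that the cost of every line is determined by a few moments of the pointset. [Chan 2016] extended the method to $\epsilon$-kernels, and gave a randomized algorithm for the width with $t$ outliers whose space is polynomial in $t$. An unusual feature of the moment sketch is that it handles deletions with no randomness at all.

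This raises a question. Is the evenness of $p$ just a convenience, or is it the reason a deterministic algorithm exists? In particular, can the sum of the distances be approximated deterministically?

The known results suggest that it can. Without deletions, $p=1$ has a deterministic polylogarithmic-space algorithm [Braverman et al. 2020]. With deletions, standard randomized sketches handle every integer $p$ (see Section 2.4). Even exponents are known to be special for the subspace sketch problem [Li et al. 2021], also in constant dimension [Li et al. 2023], and this is the closest earlier work. However, those lower bounds concern the dependence on $\epsilon$ of a $(1+\epsilon)$-approximation, and give only a constant for a constant-factor approximation in the plane. Polynomial lower bounds are known for the dynamic diameter problem in general metric spaces [Khanna et al. 2025], but that problem is easy in the plane.

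Here we show that evenness is essential. For odd $p$, and indeed for every finite $p\geq 1$ that is not even, a deterministic algorithm on multisets needs polynomial space, even for an approximation factor that is a small power of $n$. Our main theorem explains why: for a continuous loss of polynomial growth, the constant factors achievable deterministically in subpolynomial space are exactly those achieved by replacing the loss with a polynomial.

### 1.1. Techniques

Suppose no polynomial lies between $g$ and $\alpha g$. By duality, there are two weighted sets of reals that have the same low moments, but whose losses differ by more than a factor $\alpha$. We call their difference a *profile*. We repeat the profile along a random line, and show that the algorithm confuses its positive and negative parts once a small correction is added.

The difficulty is that the correction costs more the farther it lies from the line. Consider a profile of thickness $h$ in a unit square. The Fourier estimates behind halfplane discrepancy (see [Hatami et al. 2022; Ahmed et al. 2024]) lead to a correction of relative mass about $\sqrt h$, spread over the whole square. For $p=1$ this swamps the cost of the profile, which is only $h$.

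We therefore keep the correction inside a thin tube around the line. To each tube we attach a norm, which measures the mass of the best correction inside that tube. For an algorithm with $s$ bits, this norm is essentially $s$-dimensional, and so is within a factor $\sqrt s$ of a Euclidean norm. When a tube is cut into $L$ pieces, the pieces of the profile are nearly orthogonal on average, *whichever* Euclidean norm is used. Making the tube $L$ times longer thus multiplies the correction by about $\sqrt{s/L}$, while the tube barely gets wider. After $O(p)$ such steps the correction is negligible.

Several ingredients are borrowed. Weights with vanishing moments appear in discrepancy lower bounds [Alexander 1990; Chazelle et al. 1995]. Iterating local orthogonality across scales is familiar from harmonic analysis, e.g., [Bourgain and Demeter 2015]. Extracting linear structure from colliding memory states goes back to [Ganguly 2008; Li et al. 2014; Kallaugher and Price 2020]. For approximation problems those reductions use very long streams. We instead fix a likely memory state after each of many phases, in the spirit of [Hosseini et al. 2019], and then apply Maurey's sampling argument.

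### 1.2. Preliminaries

A stream has at most $n$ updates. Each inserts one copy of a point of $[\Delta]^2$ or deletes a copy that is present. We identify the resulting multiset $S$ with its vector of multiplicities, and sums over $S$ count multiplicity. Our lower bounds do use repeated points.

An algorithm with $s\ge1$ bits is a deterministic automaton with at most $2^s$ states, which may depend arbitrarily on $n$ and $\Delta$. Thus we measure the memory kept between updates, and make no claims about running time. An $\alpha$-approximation of $w$ is a number in $[w,\alpha w]$. Two multisets are *confusable* if they are produced by two streams that end in the same state.

*Definition 1.1.* The *$\ell_p$-width* of $S$ is
$$W_p(S)=\min_{\text{lines }\Lambda}\Big(\sum_{b\in S}\operatorname{dist}(b,\Lambda)^p\Big)^{1/p}.$$
An *$\alpha$-oracle* for a loss $g:\mathbb R\to[0,\infty)$ is an algorithm that, given any affine $f:\mathbb R^2\to\mathbb R$ after the stream, returns an $\alpha$-approximation of $\sum_{b\in S}g(f(b))$.

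The *moments of degree at most $k$* are the counters $\sum_{(x,y)\in S}x^iy^j$ with $i+j\le k$. They take $O(k^2(k\log\Delta+\log n))$ bits. They determine $\sum_{b\in S}P(f(b))$ for every affine $f$ and every polynomial $P$ of degree at most $k$.

We use John's theorem [John 1948] in the following form: for every norm $\|\cdot\|$ on a $k$-dimensional space, there is a Euclidean norm $|\cdot|$ with $\|v\|\le|v|\le\sqrt k\,\|v\|$.

A *profile* is a nonzero, finitely supported function $\nu:\mathbb R\to\mathbb R$. It has *order $m$* if $\sum_z\nu(z)z^i=0$ for all $0\le i<m$. We write $v_+$ and $v_-$ for the positive and negative parts of a profile or a vector $v$.

LEMMA 1.2. *Let $g\ge0$ and $\alpha\ge1$. If no polynomial $P$ of degree less than $m$ satisfies $g\le P\le\alpha g$ on $\mathbb R$, then some profile $\nu$ of order $m$ satisfies $\sum_z\nu_+(z)g(z)>\alpha\sum_z\nu_-(z)g(z)$.*

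PROOF. Each constraint $g(z)\le P(z)\le\alpha g(z)$ defines a closed set of polynomials of degree less than $m$. The constraints at any $m$ distinct points define a compact set. Hence finitely many of the constraints are already infeasible.

By Farkas' lemma, there are finitely supported $\mu,\mu'\ge0$ with equal moments of every degree less than $m$, such that $\sum\mu g>\alpha\sum\mu' g$. Since $\alpha\ge1$, subtracting $\min(\mu,\mu')$ from both preserves this inequality. Take $\nu=\mu-\mu'$. □

## 2. THE BOUNDS

Our lower bounds share two steps:

- Associate with the algorithm a nearly Euclidean norm for each region of the plane.
- Use these norms to hide an arbitrary profile of high order along some line.

Different choices of the profile then give the following theorems.

THEOREM 2.1 (MAIN). *Fix $\alpha\ge1$, $q\ge0$, and a continuous loss $g\ge0$ with $g(z)=O((1+|z|)^q)$.*

*(i) If some polynomial $P$ satisfies $g\le P\le\alpha g$ on $\mathbb R$, then $g$ has a deterministic $\alpha$-oracle with $O(\log n\Delta)$ bits.*

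*(ii) Otherwise, for all large $n$ and all $\Delta\ge n$, every deterministic $\alpha$-oracle for $g$ uses at least $n^{1/(300(q+1))}$ bits.*

For example, the Huber, hinge, logistic and Tukey losses admit no constant factor in subpolynomial space. They grow at most linearly, so $P$ would have to be constant, whereas each has infimum zero. For the asymmetric squared loss, equal to $z^2$ for $z\ge0$ and to $\kappa z^2$ for $z<0$ with $\kappa>1$, the threshold is exactly $\alpha=\kappa$.

THEOREM 2.2. *Fix a real $p\ge1$ that is not an even integer.*

*(i) For $0<\epsilon\le1$, the $\ell_p$-width can be $(1+\epsilon)$-approximated deterministically with $O((n/\epsilon)^{3/p}\log\Delta)$ bits.*

*(ii) There is $\gamma=\gamma(p)>0$ such that, for all large $n$ and all $\Delta\ge n$, every deterministic $n^\gamma$-approximation of the $\ell_p$-width uses at least $n^{1/(500p)}$ bits.*

In contrast, for even $p$ the moments of degree at most $p$ determine $W_p$ exactly. We have not tried to optimize the constants in the exponents.

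### 2.1. Norms defined by an algorithm

Let $X$ be a finite set, and let $\mathcal A$ be a family of at least $2^{|X|-s}$ subsets of $X$. Later, these will be subsets whose insertion leads to the same state. For $B\subseteq X$, let $\mathbb R^B$ be the space of vectors supported in $B$, and define
$$K_B=\operatorname{conv}\{1_F-1_{F'}:\ F,F'\in\mathcal A,\ F\triangle F'\subseteq B\}.$$
This set is convex and symmetric, and it grows with $B$. Fix $0<\eta\le1$ and put $\theta=\eta/(2|X|)$. For $v\in\mathbb R^B$, define
$$\|v\|_B=\min_{t\ge0,\ w\in K_B}\big(\|v-tw\|_1+\theta t\big).$$
This is a norm. It satisfies $\|v\|_B\le\|v\|_1$, and $\|w\|_B\le\theta$ for $w\in K_B$. Moreover,
$$\|v\|_{B}\le\|v\|_{B'}\qquad\text{whenever }B'\subseteq B\text{ and }v\in\mathbb R^{B'}.\tag{1}$$

LEMMA 2.3. *For every $B\subseteq X$, there is a positive semidefinite symmetric bilinear form on $\mathbb R^B$ whose seminorm $|\cdot|$ satisfies, for all $v\in\mathbb R^B$ with $\|v\|_1\le1$,*
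$$\|v\|_B\le|v|+\eta\qquad\text{and}\qquad|v|\le\sqrt s\,(\|v\|_B+\eta).$$

PROOF. Take a Euclidean norm with $\|v\|_B\le|v|_0\le\sqrt{|B|}\,\|v\|_B$. For $I\subseteq B$, let $\operatorname{vol}(I)$ be the volume, in this norm, of the parallelepiped spanned by the standard basis vectors $e_b$, $b\in I$. Set $\operatorname{vol}(\emptyset)=1$.

Choose $I$ maximizing $\operatorname{vol}(I)/\eta^{|I|}$. Adding an element does not increase this ratio, so every $e_b$ is within distance $\eta$ of $\mathbb R^I$. Removing an element does not increase it either, so for $b\in I$ the vector $e_b$ is at distance at least $\eta$ from $\mathbb R^{I\setminus\{b\}}$.

Suppose $|I|>s$. Then $|\mathcal A|>2^{|X|-|I|}$, so two distinct members of $\mathcal A$ agree outside $I$. Their difference $w\in K_B\cap\mathbb R^I$ has a coordinate equal to $\pm1$. Hence $\eta\le|w|_0\le\sqrt{|B|}\,\theta<\eta$, a contradiction. Thus $|I|\le s$.

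Let $\Pi$ be the projection onto $\mathbb R^I$ that is orthogonal for $|\cdot|_0$. By the triangle inequality, $\|v-\Pi v\|_B\le\eta\|v\|_1$. Take a Euclidean norm on $\mathbb R^I$ with $\|v\|_B\le|v|_*\le\sqrt s\,\|v\|_B$, and set $|v|=|\Pi v|_*$. Both inequalities follow. □

### 2.2. Hiding a profile along a line

Fix an integer $m\ge5$. In this section, implied constants depend only on $m$, the value $n$ is large enough in terms of $m$, and $\Delta\ge n$. Set
$$L=\lfloor n^{1/(18m)}\rfloor,\qquad N=L^m,\qquad Y=L^{m+4},\qquad\eta=L^{-m/2},$$
and let $X=\{0,\dots,N-1\}\times\{-Y,\dots,Y\}$. Then $|X|\le L^{3m}$.

We place $X$ in $[\Delta]^2$ by the map $(x,y)\mapsto(8Yx+1,\ y+Y+1)$. This map preserves lines and vertical distances. We work in the coordinates $(x,y)$, but Euclidean distances always refer to the placed points.

Let $\nu$ be a profile of order $m$ supported in $[-h,h]$, where $1\le h\le L$, and put $H=hL^2$. For real $y$, write $e(x,y)$ for the basis vector of the point $(x,\lfloor y\rfloor)$. For a line $\ell(x)=ux+c$ and a set $J$ of columns, define
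$$a_x(\ell)=\sum_z\nu(z)\,e(x,\ell(x)+z),\qquad a_J(\ell)=\frac1{|J|}\sum_{x\in J}a_x(\ell).$$
Define also the *tube*
$$B(J,\ell,w)=\{(x,y)\in J\times\mathbb Z:\ |y-\ell(x)|\le w\}.$$
The vector $a_J(\ell)$ is supported in $B(J,\ell,H)$, and $\|a_J(\ell)\|_1\le\|\nu\|_1$. When $J$ consists of all $N$ columns, we abbreviate $a(\ell)=a_J(\ell)$ and $B(\ell)=B(J,\ell,(2m+1)H)$.

We identify $\ell$ with the pair $(u,c)$, and let $Q=[-H,H]\times[-HN,HN]$. Every tube below has $\ell\in(2m+1)Q$ and $w\le(2m+1)H$. It therefore lies in $X$, because $3(2m+1)HN\le Y$.

The next lemma is the core of the argument.

LEMMA 2.4. *Suppose $\|\nu\|_1=1$ and $s\le\sqrt L$. For every family $\mathcal A$ as in Section 2.1, and for $\ell$ uniform in $Q$,*
$$\mathbb E\,\|a(\ell)\|_{B(\ell)}=O(L^{-m/4}).$$

PROOF. For $0\le j\le m$, divide the columns into consecutive *blocks of level $j$*, each with $L^j$ columns. For such a block $J$, let
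$$\phi_J(\ell)=\|a_J(\ell)\|^2_{B(J,\ell,(2j+1)H)}.$$
This is a piecewise constant function of $\ell$ with values in $[0,1]$. Let $\Omega_j=(2(m-j)+1)Q$, and let $\mathcal E_j$ be the average, over the blocks of level $j$, of
$$\frac1{\operatorname{area}(Q)}\int_{\Omega_j}\phi_J(\ell)\,d\ell.$$
Clearly $\mathcal E_0=O(1)$. We will prove that, for $1\le j\le m$,
$$\mathcal E_j\le\frac{12s}L\,\mathcal E_{j-1}+O(sL^{-m}).\tag{2}$$
Since $s\le\sqrt L$, this gives $\mathcal E_m=O(L^{-m/2})$, and the lemma follows by Cauchy–Schwarz.

*A common norm for nearby lines.* Fix a block $J$ of level $j\ge1$, with first column $x_0$. Let $J_1,\dots,J_L$ be its blocks of level $j-1$, in order. Fix also a line $\ell_0\in\Omega_j+Q$.

Let $\beta$ be a smooth probability density on $\mathbb R^2$ supported in $[-\frac12,\frac12]^2$, chosen once and for all. Draw $\xi=(\xi_1,\xi_2)$ from $\beta$, and let
$$\ell_\xi(x)=\ell_0(x)+H\Big(\xi_1+\xi_2\,\frac{x-x_0}{|J|}\Big).$$
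Then $\ell_\xi-\ell_0\in Q$, and $|\ell_\xi-\ell_0|\le H$ on $J$. The tube $B=B(J,\ell_0,2jH)$ does not depend on $\xi$, and
$$B(J_i,\ell_\xi,(2j-1)H)\subseteq B\subseteq B(J,\ell_\xi,(2j+1)H).$$
Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be given by Lemma 2.3 for this $B$. That lemma and (1) imply
$$\phi_J(\ell_\xi)\le2|a_J(\ell_\xi)|^2+2\eta^2,\qquad|a_{J_i}(\ell_\xi)|^2\le2s\big(\phi_{J_i}(\ell_\xi)+\eta^2\big).\tag{3}$$

*Distant columns are nearly orthogonal.* Let $x,x'\in J$ satisfy $|x-x'|\ge|J|/L$. We claim that
$$\big|\mathbb E\,\langle a_x(\ell_\xi),a_{x'}(\ell_\xi)\rangle\big|=O(sL^{-m}).\tag{4}$$
Define $\tau\in\mathbb R^2$ by
$$\tau_2=\frac{|J|}{H(x-x')},\qquad\tau_1=-\tau_2\,\frac{x'-x_0}{|J|}.$$
Both coordinates have absolute value at most $L/H$. Adding $z\tau$ to $\xi$ increases $\ell_\xi(x)$ by $z$ and leaves $\ell_\xi(x')$ unchanged.

For $\xi\in\mathbb R^2$, let $\Psi(\xi)=\langle e(x,\ell_\xi(x)),a_{x'}(\ell_\xi)\rangle$ if both vectors are supported in $B$, and let $\Psi(\xi)=0$ otherwise. By Lemma 2.3, $|\Psi|\le4s$. For $\xi$ in the support of $\beta$, the inner product in (4) equals $\sum_z\nu(z)\Psi(\xi+z\tau)$. After a change of variables, its expectation is
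$$\int_{\mathbb R^2}\Psi(\xi)\sum_z\nu(z)\,\beta(\xi-z\tau)\,d\xi.$$
Expand $\beta(\xi-z\tau)$ in $z$ by Taylor's formula with integral remainder. The terms of degree less than $m$ cancel, because $\nu$ has order $m$. Therefore
$$\int\Big|\sum_z\nu(z)\beta(\xi-z\tau)\Big|\,d\xi\le\frac{h^m}{m!}\int\big|(\tau\cdot\nabla)^m\beta\big|=O\big((hL/H)^m\big)=O(L^{-m}).$$
This proves (4).

*Combining the pieces.* Expand $|a_J|^2=L^{-2}\sum_{i,i'}\langle a_{J_i},a_{J_{i'}}\rangle$. The terms with $|i-i'|\le1$ contribute at most $3L^{-2}\sum_i|a_{J_i}|^2$. Every other inner product is an average of those in (4). Together with (3) and $\eta^2=L^{-m}$, this gives
$$\mathbb E\,\phi_J(\ell_\xi)\le\frac{12s}{L^2}\sum_{i=1}^L\mathbb E\,\phi_{J_i}(\ell_\xi)+O(sL^{-m}).$$
This inequality no longer involves the bilinear form, and we integrate it over $\ell_0\in\Omega_j+Q$. For each fixed $\xi$, the line $\ell_\xi$ ranges over a translate of $\Omega_j+Q$ by an element of $Q$. This translate contains $\Omega_j$ and is contained in $\Omega_{j-1}$. Since all the functions $\phi$ are nonnegative, averaging over $J$ gives (2). □

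We now turn this estimate into a pair of streams.

LEMMA 2.5. *Let $\nu$ be a profile of order $m$ supported in $[-h,h]$, where $1\le h\le L$. For every deterministic algorithm with $s\le\sqrt L$ bits, there are a line $\ell\in Q$, a number $\lambda>0$, and confusable multisets $S,S'$ with disjoint supports in $B(\ell)$, such that*
$$\Big\|\frac{S-S'}\lambda-a(\ell)\Big\|_1=O\big(\|\nu\|_1L^{-m/4}\big).$$

PROOF. By scaling $\lambda$, we may assume $\|\nu\|_1=1$. The streams begin with $M=L^{14m}$ phases, each of which inserts a subset of $X$ in a fixed order.

Let $\sigma_0$ be the initial state. Given $\sigma_{i-1}$, the pigeonhole principle gives a state $\sigma_i$ and a family $\mathcal A_i$ of at least $2^{|X|-s}$ subsets, each of which takes $\sigma_{i-1}$ to $\sigma_i$. Let $K^i_B$ and $\|\cdot\|_{B,i}$ be the objects of Section 2.1 for $\mathcal A_i$.

Apply Lemma 2.4 to each family and average over $i$. We obtain a single line $\ell$ such that, with $B=B(\ell)$,
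$$\frac1M\sum_i\|a(\ell)\|_{B,i}=O(L^{-m/4}).$$
Let $t_i,w_i$ attain the minimum defining $\|a(\ell)\|_{B,i}$. Then $\theta t_i\le\|a(\ell)\|_1\le1$, so $\theta t_iw_i\in K_B^i$. Hence $\theta t_iw_i$ is the expectation of $1_{F_i}-1_{F_i'}$ for some random pair $F_i,F_i'\in\mathcal A_i$ that agree outside $B$.

Draw these pairs independently, and put $V=\sum_i(1_{F_i}-1_{F_i'})$. Every coordinate of $V$ has variance at most $M$, so some outcome satisfies $\|V-\mathbb EV\|_1\le|X|\sqrt M$. For this outcome and $\lambda=\theta M$,
$$\Big\|\frac V\lambda-a(\ell)\Big\|_1\le\frac{|X|}{\theta\sqrt M}+\frac1M\sum_i\|a(\ell)-t_iw_i\|_1=O(L^{-m/4}).$$
Here we used $|X|/\theta=2|X|^2L^{m/2}\le2L^{13m/2}$.

The first stream inserts $F_1,\dots,F_M$, and the second inserts $F_1',\dots,F_M'$. Both reach the state $\sigma_M$. Both then delete, in the same order, the coordinatewise minimum of $\sum_i1_{F_i}$ and $\sum_i1_{F_i'}$. They end in the same state, with the multisets $S=V_+$ and $S'=V_-$. Each has at most $2M|X|\le2L^{17m}\le n$ updates. □

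### 2.3. Oracles for a general loss

PROOF OF THEOREM 2.1. In case (i), the polynomial $P$ has degree at most $q$. We store the moments up to that degree and return $\sum_{b\in S}P(f(b))$.

In case (ii), take $m=\lfloor8q\rfloor+5$, so that $m/4>2q+1$. Lemma 1.2 gives a profile $\nu_0$ of order $m$ with
$$\delta:=\sum_z\big((\nu_0)_+(z)-\alpha(\nu_0)_-(z)\big)g(z)>0.$$
This profile does not depend on $n$. Say it is supported in $[-z_0,z_0]$, where $z_0\geq1$. Let $r=L/z_0$, $\nu(z)=\nu_0(z/r)$ and $h=L$.

Suppose an $\alpha$-oracle uses at most $\sqrt L$ bits, and take $\ell,\lambda,S,S'$ from Lemma 2.5. Consider the query $f(x,y)=(y-\ell(x))/r$. For $v\in\mathbb R^{B(\ell)}$, let
$$G(v)=\sum_b\big(v_+(b)-\alpha v_-(b)\big)g(f(b)).$$
For large $n$, distinct points $z$ of the support of $\nu_0$ give distinct grid points in each column. At the grid point given by $z$, the value of $f$ is within $1/r$ of $z$. By continuity of $g$, we get $G(a(\ell))=\delta+o(1)$.

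On $B(\ell)$ we have $|f|=O(H/r)=O(L^2)$. Hence $G$ is $O(L^{2q})$-Lipschitz with respect to $\|\cdot\|_1$, and
$$G\big((S-S')/\lambda\big)\ge\delta-o(1)-O(L^{2q-m/4})>0.$$
Since $S$ and $S'$ have disjoint supports, this says that $\sum_{b\in S}g(f(b))>\alpha\sum_{b\in S'}g(f(b))$. No answer is correct for both multisets, although they are confusable.

So the oracle uses more than $\sqrt L=\Omega(n^{1/(36m)})$ bits. Finally, $36m<300(q+1)$. □

### 2.4. The $\ell_p$-width

We first recall why randomization makes integer $p$ easy. For affine $f$, the sum $\sum_{b\in S}|f(b)|^p$ is the $\ell_1$ norm of the vector $(S(b)f(b)^p)_b$. This vector is a linear combination of the $O(p^2)$ vectors $(S(x,y)x^iy^j)_{x,y}$ with $i+j\le p$, as in the tensor trick of [Li et al. 2023]. One applies the same linear $\ell_1$ sketch [Indyk 2006] to each of them, with enough repetitions for a union bound over a polynomially fine net of lines.

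The deterministic upper bound uses moments alone.

PROOF OF THEOREM 2.2(i). For every $k\geq1$, some polynomial $P$ of degree at most $k$ is within $C_pk^{-p}$ of $|z|^p$ on $[-1,1]$, where $C_p$ depends only on $p$ [Bernstein 1938]. Let $k'=2\lceil\log_2n\rceil$. Choose $k=O((n/\epsilon)^{1/p})$ such that $k\ge k'$ and $2^pC_pnk^{-p}\le\epsilon/3$. We store the moments of degree at most $k$, which takes $O(k^3\log\Delta)$ bits.

Let $f$ be the signed distance to a line. The moments determine $\rho=(\sum_{b\in S}f(b)^{k'})^{1/k'}$, which lies between $\max_S|f|$ and $2\max_S|f|$. If $\rho=0$, the line has cost zero. Otherwise, the moments also determine $\rho^p\sum_{b\in S}P(f(b)/\rho)$. This differs from $\sum_{b\in S}|f(b)|^p$ by at most
$$n\rho^pC_pk^{-p}\le\frac\epsilon3\max_S|f|^p\le\frac\epsilon3\sum_{b\in S}|f(b)|^p.$$
We take the infimum of this estimate over all lines, divide it by $1-\epsilon/3$, and return the $p$th root. □

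For the lower bound, we need one of the two confusable multisets to be far from *every* line. This is why the columns were placed far apart.

LEMMA 2.6. *In the setting of Section 2.2, let $\ell\in Q$, and let $1\le r\le L$ be an integer. Every line is at distance at least $r/2$ from at least $N-1$ of the $2N$ points $(x,\lfloor\ell(x)\rfloor\pm r)$.*

PROOF. Let $(w_1,w_2)$ be a unit normal of the line. If $|w_2|\ge1/2$, the signed distances of the two points in a column differ by at least $r$. One of these points is then at distance at least $r/2$.

Otherwise $|w_1|\ge1/2$. The signed distances of points in different columns then differ by at least $4Y-Y\ge r$. So at most one column has a point at distance less than $r/2$. □

For $t>0$, let $D_t$ be the operator on profiles that moves the weight at $z$ to $tz$. It multiplies the $i$th moment by $t^i$. Hence $\mathrm{Id}-t^{-i}D_t$ makes the $i$th moment vanish, and preserves the vanishing of any other moment.

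PROOF OF THEOREM 2.2(ii). Implied constants depend on $p$. Let $\kappa\in(0,1]$ be the distance from $p$ to the nearest even integer. Set
$$m=\lfloor8p\rfloor+5,\qquad R=\lfloor L^{1/(3m^2)}\rfloor,\qquad r=R^m,\qquad h=R^{2m}\le L.$$
Let $\mu$ have weight $1$ at each of $\pm r$. Put $t_i=1/R$ for $i<p$ and $t_i=R$ for $i>p$, and define
$$\nu=\prod_{0\le i<m,\ i\text{ even}}\big(\mathrm{Id}-t_i^{-i}D_{t_i}\big)\,\mu.$$
The odd moments vanish by symmetry, so $\nu$ has order $m$. It is supported on nonzero integers in $[-h,h]$, and $\|\nu\|_1=O(R^{m^2})$.

The operator $t_i^{-i}D_{t_i}$ multiplies the $p$th absolute moment by $t_i^{p-i}=R^{-|p-i|}\le R^{-\kappa}$. Expanding the product therefore gives
$$\sum_z|\nu(z)-\mu(z)|\,|z|^p=O(r^pR^{-\kappa}).\tag{5}$$

Suppose the algorithm uses at most $\sqrt L$ bits, and take $\ell,\lambda,S,S'$ from Lemma 2.5. Then $S/\lambda$ is within $\ell_1$ distance $\zeta=O(R^{m^2}L^{-m/4})$ of $a(\ell)_+$, and $S'/\lambda$ is within $\zeta$ of $a(\ell)_-$.

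First we bound $W_p(S')$ using the line $\ell$. The weight $\nu(z)$ is placed at vertical distance at most $|z|+1\le2|z|$ from $\ell$, and $\nu_-\le|\nu-\mu|$. Every point of $B(\ell)$ is at vertical distance $O(hL^2)=O(rR^mL^2)$ from $\ell$. By (5),
$$\frac{W_p(S')^p}{\lambda r^p}=O\big(R^{-\kappa}+\zeta R^{mp}L^{2p}\big)=O\big(R^{-\kappa}+R^{2m^2}/L\big)=O(R^{-\kappa}).$$
Here we used $m/4>2p+1$ and $L\ge R^{3m^2}$.

Next we bound $W_p(S)$. By (5), $\nu(\pm r)\ge1/2$ for large $n$. So $a(\ell)$ gives weight at least $1/(2N)$ to each of the points in Lemma 2.6. For any line, the points at distance at least $r/2$ from it thus have weight at least $(N-1)/(2N)-\zeta\ge1/4$ in $S/\lambda$. Hence $W_p(S)^p=\Omega(\lambda r^p)$.

It follows that $W_p(S)$ is positive and is at least $\Omega(R^{\kappa/p})$ times $W_p(S')$. This factor exceeds $n^\gamma$ for a suitable $\gamma(p)>0$ and all large $n$. So an $n^\gamma$-approximation needs more than $\sqrt L=\Omega(n^{1/(36m)})$ bits. Finally, $36m\le468p<500p$. □

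### 2.5. Width with outliers

Let $W^{(t)}(S)$ be the least width of a closed strip that contains all but at most $t$ points of $S$, counted with multiplicity. We show that a few outliers can be handled deterministically. On the other hand, when the outliers are measured as a fraction of $S$, deterministic algorithms cannot separate even two cases that a small random sample would tell apart.

THEOREM 2.7. *(i) For $t\ge1$ and $0<\epsilon\le1$, the value $W^{(t)}(S)$ can be $(1+\epsilon)$-approximated deterministically with $O(t\epsilon^{-3}\log^3n\log^2\Delta)$ bits.*

*(ii) For all large $n$ and all $\Delta\ge n$, a deterministic algorithm needs $n^{1/300}$ bits to distinguish the following two cases:*

- *Some strip of width $1$ misses at most an $n^{-1/300}$ fraction of $S$.*
- *Every strip of width $n^{1/300}$ misses at least a third of $S$.*

PROOF. For (i), we use adjacency matrices of unbalanced expanders [Berinde et al. 2008]. There is a $0/1$ matrix $\Phi$ with $\Delta^2$ columns, $O(t\log\Delta)$ rows and equal nonzero column sums, with the following property. If $\Phi v=0$, then any $t$ coordinates of $v$ carry at most a quarter of $\|v\|_1$.

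Choose an even $k=O(\epsilon^{-1}\log n)$ with $(1+\epsilon)^k\ge4n$. For all $i+j\le k$, we store $\Phi$ applied to the vector $(S(x,y)x^iy^j)_{x,y}$. This takes the stated space. We return the largest value $W^{(t)}(S')$ among the multisets $S'$ of size at most $n$ that have the same sketch as $S$. It suffices to show that each such $S'$ has $W^{(t)}(S')\le(1+\epsilon)W^{(t)}(S)$.

Let $\{|f|\le w\}$ be an optimal strip for $S$, where $f$ is a signed distance. Let $v(b)=(S'(b)-S(b))f(b)^k$. Then $\Phi v=0$, and so $\sum_bv(b)=0$. Also $v_-(b)\le S(b)f(b)^k$. Treating the at most $t$ outliers of $S$ separately, we get
$$\|v\|_1=2\|v_-\|_1\le2\big(\|v\|_1/4+nw^k\big).$$
Hence $\|v\|_1\le4nw^k$. A point $b$ with $|f(b)|>(1+\epsilon)w$ and $S'(b)\ne S(b)$ would by itself contribute more than this. So $S'$ agrees with $S$ outside the strip $\{|f|\le(1+\epsilon)w\}$, and has at most $t$ points there.

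For (ii), take $m=5$, $R=\lfloor L^{1/3}\rfloor$ and $h=R^3$. Let $\mu$ have weight $1$ at $\pm R$ and weight $-2$ at $0$. The profile
$$\nu=(\mathrm{Id}-R^{-2}D_R)(\mathrm{Id}-R^{-4}D_R)\,\mu$$
has order $5$, is supported in $[-h,h]$, and satisfies $\|\nu-\mu\|_1=O(R^{-2})$.

If $s\le\sqrt L$, Lemma 2.5 gives confusable multisets $S,S'$. Up to $\ell_1$ error $O(R^{-2})$, the vector $S'/\lambda$ has weight $2/N$ at each point $(x,\lfloor\ell(x)\rfloor)$, and $S/\lambda$ has weight $1/N$ at each point $(x,\lfloor\ell(x)\rfloor\pm R)$.

So some strip of width $1$ misses only an $O(R^{-2})$ fraction of $S'$. By Lemma 2.6, every strip of width less than $R$ misses at least a $1/2-o(1)$ fraction of $S$. The claim follows, since $R=\Theta(n^{1/270})$ and $\sqrt L=\Theta(n^{1/180})$. □

### 2.6. Bounds for any fixed dimension

Finally, we consider points of $[\Delta]^d$, with hyperplanes in place of lines.

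THEOREM 2.8. *For every fixed $d\ge2$, Theorem 2.1 holds unchanged. Theorem 2.2 holds with upper bound $O((n/\epsilon)^{(d+1)/p}\log\Delta)$ and lower bound $\Omega(n^{1/(500p)})$.*

PROOF. The upper bounds have the same proofs, now with $O(k^d)$ moments of degree at most $k$. The lower bound for oracles follows by restricting the points to a coordinate plane.

For the $\ell_p$-width, map a planar multiset $S$ to $S^+=S\times\{1,\Delta\}^{d-2}$. This multiplies the length of the stream by $2^{d-2}$. Extending an optimal line for $S$ to a hyperplane shows that $W_p(S^+)\le2^{(d-2)/p}W_p(S)$.

Conversely, the unit normal $w$ of any hyperplane has a coordinate with $|w_i|\ge1/\sqrt d$. If $i\le2$, the distances from a single copy of $S$ already have $\ell_p$ norm at least $W_p(S)/\sqrt d$. If $i>2$, every point of $S$ has a copy at distance at least $(\Delta-1)/(2\sqrt d)$ from the hyperplane, while $W_p(S)\le|S|^{1/p}(\Delta-1)/2$.

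In both cases $W_p(S^+)\ge W_p(S)/\sqrt d$. So the reduction loses only a constant factor in the approximation, which is absorbed by decreasing $\gamma$. □
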